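\documentclass{article}
\usepackage{times}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{prop}{Proposition}
\newtheorem{rmk}{Remark}
\newcommand{\bs}{\hfill $\blacksquare$}
\newcommand{\I}{\mathcal{I}}
\newcommand{\abar}{\overline{a}}
\newcommand{\Mh}{\widehat{M}_2}

\title{ACMP Revisited: Bi-cluster Flocking by a Maximum Principle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Allen-Cahn message passing (ACMP) moves the features of a graph by attraction, repulsion and a double-well force. Its main theorem says that two groups of nodes whose centers start far enough apart form a bi-cluster flock, so that the Dirichlet energy stays away from zero. We replace the original moment estimates by one Cauchy-Schwarz inequality and one barrier argument. The new proof works under a weaker threshold on the initial gap, needs neither symmetry nor dominant attraction, and gives the optimal asymptotic separation $2$. We also show that ``far enough'' needs care. The theorem is false if the threshold depends only on the system parameters, and the data-dependent threshold in the original proof cannot be met on more than two nodes. Our threshold can be met for all group sizes.
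\end{abstract}

\section{Introduction}

Deep graph neural networks (GNNs) tend to \emph{oversmooth}: the node features approach a common value and the Dirichlet energy decays to zero. \citet{acmp} proposed \emph{Allen-Cahn message passing (ACMP)} as a remedy. It treats nodes as particles which attract or repel their neighbors while moving in a double-well potential. The main theorem, Proposition~2 of that paper, concerns two groups with attraction inside each group and repulsion between them. It asserts that the groups end up separated if the initial gap between their centers is ``$\gg1$''. Propositions~1 and~3 there add upper and lower bounds for the Dirichlet energy.

The original argument follows \citet{fang}. It derives a Riccati inequality for the second moment, a six-term estimate for the variance, and a third differential inequality for the gap, and then combines them by Gronwall's lemma. Our proof does not follow any of these quantities in time. A large gap puts the two groups on opposite sides of the origin at time zero. After that, the coupling can only push the node nearest to the origin outwards, and so does the double-well force until that node reaches its well.

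This has three benefits. 1) The proof takes a few lines and uses no auxiliary result beyond an equally short bound on the features. 2) The hypotheses are weaker: the couplings may be sparse and asymmetric, and attraction need not dominate repulsion. 3) The conclusion is stronger, with optimal constants for the separation and for the energy.

One qualification is necessary. We prove the theorem with ``$\gg1$'' as it is quantified in the appendix of \citet{acmp}, and in fact with a smaller threshold, which depends on the midpoint and the spread of the initial groups. We do not prove it with a threshold independent of the initial data, because that statement is false. Section~\ref{sec:examples} shows that neither dependence can be removed in general.

\section{Background}

\paragraph{Allen-Cahn message passing}
Consider an undirected graph with $N$ nodes, adjacency weights $A_{i,j}\ge0$ and features $\mathbf{x}_i\in\mathbb{R}^d$. Its Dirichlet energy is $\mathbf{E}(\mathbf{x})=\frac1N\sum_{i,j}A_{i,j}\|\mathbf{x}_i-\mathbf{x}_j\|^2$. We write $x_i$ for any one channel of $\mathbf{x}_i$. For $\alpha,\delta>0$, each channel evolves by
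\begin{equation}\label{eq:ac}
\dot x_i=\alpha\sum_{j}c_{i,j}(x_j-x_i)+f(x_i),\qquad f(x):=\delta x(1-x^2).
\end{equation}
In ACMP, $c_{i,j}=a(\mathbf{x}_i,\mathbf{x}_j)-\beta_{i,j}$ on edges and $c_{i,j}=0$ elsewhere. We allow any continuous dependence on time and features. Along a given solution we regard the $c_{i,j}$ as functions of $t$. The channels can then be treated one at a time, and $-x$ solves (\ref{eq:ac}) whenever $x$ does.

\paragraph{Bi-cluster flocking}
Split the nodes into nonempty groups $\I_1,\I_2$ of sizes $N_1,N_2$, and put $\zeta:=\max\{N_1,N_2\}$. Let $\sigma_i=1$ on $\I_1$ and $\sigma_i=-1$ on $\I_2$. Attraction within the groups and bounded repulsion between them mean that, for some $D>0$ and at all times,
\begin{equation}\label{eq:sign}
\abar_{i,j}:=\sigma_i\sigma_jc_{i,j}\ge0\ \text{ for all } i,j,\qquad \abar_{i,j}\le D\ \text{ if }\sigma_i\ne\sigma_j .
\end{equation}
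\citet{acmp} assume in addition that, for some $S,\eta>0$,
\begin{equation}\label{eq:coupling}
\abar_{i,j}=\abar_{j,i},\qquad \abar_{i,j}\ge S\ \text{ if }\sigma_i=\sigma_j,\qquad \alpha(S-D)\min\{N_1,N_2\}\ge\delta+\eta .
\end{equation}
A solution has \emph{bi-cluster flocking} if, in every channel, (i) the diameter of each group is bounded in time, and (ii) there are $C',T>0$ with $|x_i(t)-x_j(t)|\ge C'$ for all $i\in\I_1$, $j\in\I_2$ and $t>T$.

\paragraph{The original theorem}
Put $w_i:=1/N_s$ for $i\in\I_s$. The centers are $x_c^{(s)}:=\sum_{i\in\I_s}w_ix_i$, and the deviations are $\hat x_i:=x_i-x_c^{(s)}$ for $i\in\I_s$. Define the \emph{gap}, \emph{midpoint}, \emph{spread} and \emph{second moment} by
\[
g:=x_c^{(1)}-x_c^{(2)},\qquad m:=\tfrac12\bigl(x_c^{(1)}+x_c^{(2)}\bigr),\qquad \Mh:=\sum_iw_i\hat x_i^2,\qquad M_2:=\sum_iw_ix_i^2 .
\]
They are related by
\begin{equation}\label{eq:split}
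M_2=\tfrac12g^2+2m^2+\Mh .
\end{equation}
The theorem of \citet{acmp} states that (\ref{eq:sign}), (\ref{eq:coupling}) and $|g(0)|\gg1$ in each channel imply bi-cluster flocking. Part (c) of their proof specifies the last hypothesis as
\begin{equation}\label{eq:original}
|g(0)|\ge\frac{\alpha DNC_3+\delta\sqrt{\zeta}\,(M_2^\infty)^{3/2}}{2\delta}.
\end{equation}
About their constants we need only that $C_3>0$ and $M_2^\infty\ge\max\{2,M_2(0)\}$, which hold by definition.

\section{Motivations}

\subsection{Repulsion after a change of sign}
Reflect the second group by setting $y_i:=\sigma_ix_i$. This is the usual gauge transformation for balanced signed networks \citep{altafini12,altafini13}. Since $f$ is odd, (\ref{eq:ac}) becomes
\begin{equation}\label{eq:y}
\dot y_i=\alpha\sum_{j:\,\sigma_j=\sigma_i}\abar_{i,j}(y_j-y_i)+\alpha\sum_{j:\,\sigma_j\ne\sigma_i}\abar_{i,j}(y_j+y_i)+f(y_i).
\end{equation}
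If $y_i$ is the smallest coordinate and is positive, then every term in both sums is nonnegative. In a variance estimate, repulsion is an error term which attraction has to absorb. At the smallest coordinate it has the favorable sign and can be discarded.

\subsection{The size of the initial gap}
Our hypothesis on the initial data is
\begin{equation}\label{eq:gap}
g(0)^2>\Bigl(2-\frac1\zeta\Bigr)M_2(0).
\end{equation}
It follows from the original hypothesis,\footnote{As in Lemma~1 of \citet{acmp}, the upper bound $D$ is positive; the couplings between the groups may still vanish. If one puts $D=0$ in (\ref{eq:original}), then (\ref{eq:gap}) can fail only when $\zeta=1$ and $g(0)^2=M_2(0)=2$. This describes two uncoupled nodes, one resting at $0$ and the other tending to $\pm1$, so flocking holds in that case too.} because (\ref{eq:original}) gives
\begin{equation}\label{eq:implies}
g(0)^2>\tfrac14\zeta(M_2^\infty)^3\ge\zeta M_2(0)\ge\Bigl(2-\frac1\zeta\Bigr)M_2(0).
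\end{equation}
The weakening matters. By (\ref{eq:split}) we always have $g^2\le2M_2$, so (\ref{eq:implies}) shows that no initial data satisfy (\ref{eq:original}) when $\zeta\ge2$. In contrast, (\ref{eq:gap}) is equivalent to
\[
g(0)^2>(4\zeta-2)\bigl(2m(0)^2+\Mh(0)\bigr).
\]
Thus \emph{every} configuration satisfies (\ref{eq:gap}) once its two groups are translated far enough apart about their midpoint.

\section{Dirichlet Energy}\label{sec:energy}

The first three propositions carry the same numbers as their counterparts in \citet{acmp}. Their proofs are in Appendix~\ref{app:main}. We begin with the upper bound, which needs no partition of the nodes.

\begin{prop}\label{prop:bdd}
Suppose $c_{i,j}\ge-D$ for all $i,j$ and at all times. Then solutions of (\ref{eq:ac}) exist for all $t\ge0$, and in each channel
\[
|x_i(t)|\le K:=\max\Bigl\{\max_j|x_j(0)|,\ \sqrt{1+2\alpha DN/\delta}\Bigr\}.
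\]
In particular, $\|\mathbf{x}(t)\|$ and $\mathbf{E}(\mathbf{x}(t))$ are bounded.
\end{prop}

The next proposition is the main theorem. By (\ref{eq:implies}) it contains the original one, and it does not assume (\ref{eq:coupling}).

\begin{prop}\label{prop:flock}
Suppose (\ref{eq:sign}) holds and each channel satisfies (\ref{eq:gap}). Then (\ref{eq:ac}) has bi-cluster flocking, with any separation constant $C'<2$. More precisely, there is $B>0$ such that in each channel
\[
|x_i(t)-x_j(t)|>\frac{2}{\sqrt{1+Be^{-\delta t}}}\qquad\text{for all } i\in\I_1,\ j\in\I_2,\ t\ge0 .
\]
\end{prop}

Let $\eta_2:=\sum_{i\in\I_1,\,j\in\I_2}A_{i,j}$. As in the original proof, the energy bound requires $\eta_2>0$, that is, an edge between the groups.

\begin{prop}\label{prop:energy}
If (\ref{eq:ac}) has bi-cluster flocking with constant $C'$, then $\mathbf{E}(\mathbf{x}(t))\ge2d\,C'^2\eta_2/N$ for all large $t$. Under the hypotheses of Proposition~\ref{prop:flock},
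\[
\liminf_{t\to\infty}\mathbf{E}(\mathbf{x}(t))\ge\frac{8d\,\eta_2}{N}.
\]
\end{prop}

\begin{rmk}
The constants $2$ and $8$ are optimal. If the couplings between the groups vanish, then $x_i=\sigma_i$ is an equilibrium which satisfies (\ref{eq:gap}) and attains both.
\end{rmk}

The main theorem needs nothing further. As a supplement, we show that stronger forces admit more initial data. Strong repulsion removes the midpoint from the threshold, and strong attraction separates groups which initially overlap. Write $\rho_i:=\alpha\sum_{j:\,\sigma_j\ne\sigma_i}\abar_{i,j}$ for the total repulsion on node $i$.

\begin{prop}\label{prop:strong}
Under (\ref{eq:sign}), each of the following also implies bi-cluster flocking.
\begin{itemize}
\item[(a)] For some $r>2\delta$ we have $\rho_i+\rho_j\ge r$ for all $i\in\I_1$, $j\in\I_2$ and $t\ge0$, and each channel satisfies $g(0)^2>N\Mh(0)$.
\item[(b)] Each channel satisfies $x_c^{(1)}(0)\,x_c^{(2)}(0)<0$, and (\ref{eq:coupling}) holds with $\eta$ sufficiently large in terms of $\alpha,\delta,D,N$ and the initial data.
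\end{itemize}
\end{prop}

\section{Examples}\label{sec:examples}

\paragraph{Oversmoothing from a large gap}
The threshold (\ref{eq:gap}) grows with both the midpoint and the spread. The following examples show that it has to, even under (\ref{eq:coupling}). Both have $d=1$, $N_1=N_2$ and constant couplings on the complete graph, with $\abar_{i,j}=S$ inside the groups.

\begin{prop}\label{prop:counter}
In each of the following cases there are initial data with arbitrarily large $g(0)$ for which $x_i(t)-x_j(t)\to0$ for all $i,j$, and hence $\mathbf{E}(\mathbf{x}(t))\to0$.
\begin{itemize}
\item[(a)] $\abar_{i,j}=D$ between the groups, $\alpha DN<2\delta$, and $S$ is arbitrary. The data can be chosen with $\Mh(0)=0$.
\item[(b)] $\abar_{i,j}=0$ between the groups, $\alpha=\delta=S=1$ and $N_1=N_2=300$. The data can be chosen with $m(0)=0$.
\end{itemize}
\end{prop}

Condition (\ref{eq:coupling}) holds in (a) for all large $S$, and in (b) with $D=\frac12$ and $\eta=1$. Either example therefore refutes the reading of ``$|g(0)|\gg1$'' in which the threshold depends on the system parameters alone.

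\paragraph{The critical repulsion}
In example (a), $\rho_i+\rho_j=\alpha DN$ can be any positive number below $2\delta$. So the constant $2\delta$ in Proposition~\ref{prop:strong}(a) cannot be lowered.

\section{Related work}

\paragraph{Flocking with attraction and repulsion}
The model and the theorem are due to \citet{acmp}. Their moment method comes from \citet{fang}, who treat a Cucker-Smale system with Rayleigh friction. That friction couples the channels, and we make no claim about that system. \citet{hamp} extend ACMP to hypergraphs and again work with second moments. The closest precedent for our barrier step is the preservation of sign under purely attractive coupling, proved by \citet{ha} by following the extremal particle. \citet{acmp} reproduce that argument for the model without repulsion, but do not use it for their flocking theorem.

\paragraph{Dynamics on signed graphs}
The sign pattern (\ref{eq:sign}) is structural balance in the sense of \citet{harary}. Its link with monotone systems and the gauge transformation are developed by \citet{altafini12,altafini13}. \citet{shi} review linear dynamics with repelling edges, including a critical repulsion strength and clustering when the states are truncated to an interval. \citet{sbp} apply such results to oversmoothing. The reflection and the maximum principle are thus known tools. What we add is the observation that the gap hypothesis already puts the data where these tools apply, together with the resulting constants and the counterexamples.

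\section{Conclusion}
Bi-cluster flocking in ACMP follows from the signs of the couplings and a one-dimensional barrier. A gap which is large compared with the midpoint and the spread places the groups on opposite sides of the origin, and the double well then drives them to asymptotic distance at least $2$. A gap which is large only in absolute terms does not prevent oversmoothing.

\newpage
\appendix

The appendix has two parts.
\begin{itemize}
\item Appendix~\ref{app:main} is the complete proof of the main theorem and the energy bounds.
\item Appendix~\ref{app:supp} treats the strong-force variants and the counterexamples. Appendix~\ref{app:main} does not depend on it.
\end{itemize}

\section{Proofs of Propositions \ref{prop:bdd}--\ref{prop:energy}}\label{app:main}

\textbf{Proof of Proposition~\ref{prop:bdd}.}
Let $K'>K$, and suppose there is a first time at which some $|x_i|$ equals $K'$. Replacing $x$ by $-x$ if necessary, we have $x_i=K'$ and $\dot x_i\ge0$ at that time. But $0\le x_i-x_j\le2K'$ for all $j$, so
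\[
\dot x_i\le K'\bigl(2\alpha DN+\delta-\delta K'^2\bigr)<0,
\]
a contradiction. Hence $|x_i|\le K$ as long as the solution exists, and so it exists for all time.
\bs

\bigskip\noindent
\textbf{Proof of Proposition~\ref{prop:flock}.}
Part (i) of flocking follows from Proposition~\ref{prop:bdd}. For part (ii), fix a channel. Replacing $x$ by $-x$ if necessary, assume $g(0)>0$, and put $y_i=\sigma_ix_i$.

\smallskip\noindent
(a) (All $y_i(0)$ are positive.) We have $g=\sum_iw_iy_i$, $M_2=\sum_iw_iy_i^2$, $\sum_iw_i=2$ and $w_i\ge1/\zeta$. If $y_l(0)\le0$ for some $l$, then at time zero the Cauchy-Schwarz inequality gives
\[
0<g\le\sum_{i\ne l}w_iy_i\le\sqrt{(2-w_l)M_2}\le\sqrt{(2-1/\zeta)M_2},
\]
contrary to (\ref{eq:gap}).

\smallskip\noindent
(b) (A barrier.) Let $b(t):=(1+Be^{-\delta t})^{-1/2}$, with $B>0$ so large that $b(0)<\min_iy_i(0)$. Then $0<b<1$ and $\dot b=\frac12f(b)<f(b)$. Suppose there is a first time at which some $y_i$ equals $b$. At that time $\dot y_i\le\dot b$, and $y_j\ge y_i>0$ for all $j$. Both sums in (\ref{eq:y}) are therefore nonnegative, so
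\[
\dot y_i\ge f(b)>\dot b,
\]
a contradiction. Hence $y_i(t)>b(t)$ for all $i$ and all $t\ge0$.

\smallskip
For $i\in\I_1$ and $j\in\I_2$ we obtain $x_i-x_j=y_i+y_j>2b(t)$, and $b(t)\to1$. Taking the largest $B$ over the $d$ channels completes the proof.
\bs

\bigskip\noindent
\textbf{Proof of Proposition~\ref{prop:energy}.}
In the sum defining $\mathbf{E}$, keep only the pairs of nodes from different groups. Each such pair occurs twice and satisfies $\|\mathbf{x}_i-\mathbf{x}_j\|^2\ge d\,C'^2$ for large $t$. For the second claim, let $C'\uparrow2$.
\bs

\section{Supplementary Results}\label{app:supp}

We use two standard facts. The minimum or maximum of finitely many $C^1$ functions is locally Lipschitz, and at almost every time its derivative is that of any function attaining it. Also, a locally Lipschitz $u$ with $\dot u\ge f(u)$ almost everywhere stays above the solution of $\dot x=f(x)$ with the same initial value, and likewise with the inequalities reversed. That solution converges to the sign of its initial value.

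\subsection{Strong repulsion and strong attraction}

\textbf{Proof of Proposition~\ref{prop:strong}.}
By Proposition~\ref{prop:bdd}, only the separation needs proof. Fix a channel and assume $g(0)>0$.

\smallskip\noindent
(a) Put $u:=\min_{i\in\I_1}x_i$, $v:=\max_{j\in\I_2}x_j$ and $h:=u-v$. For $i\in\I_1$ and $j\in\I_2$, the Cauchy-Schwarz inequality gives $|\hat x_i|+|\hat x_j|\le(N\Mh)^{1/2}$. Hence $h(0)>0$. While $h>0$, let $i,j$ attain $u,v$. By (\ref{eq:ac}) and (\ref{eq:sign}), almost everywhere
\begin{equation}\label{eq:uv}
\dot u\ge\rho_ih+f(u),\qquad \dot v\le-\rho_jh+f(v),
\end{equation}
and therefore
\begin{equation}\label{eq:h}
\dot h\ge\bigl(r+\delta-\delta(u^2+uv+v^2)\bigr)h .
\end{equation}
The bracket is bounded by Proposition~\ref{prop:bdd}, so $h$ stays positive for all time.

Since $r>2\delta$, we can choose $\varepsilon>0$ with $r+\delta\ge3\delta(1+2\varepsilon)^2$. By (\ref{eq:uv}), $\dot u\ge f(u)$ and $\dot v\le f(v)$. So there is $T$ with $u\ge-1-\varepsilon$ and $v\le1+\varepsilon$ for $t\ge T$. If $t\ge T$ and $h\le\varepsilon$, then $|u|,|v|\le1+2\varepsilon$, and the right side of (\ref{eq:h}) is nonnegative. Thus $h(t)\ge\min\{h(T),\varepsilon\}>0$ for all $t\ge T$.

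\smallskip\noindent
(b) For $i\in\I_s$, write $\dot x_i=\alpha\sum_{j\in\I_s}\abar_{i,j}(x_j-x_i)+e_i$. Proposition~\ref{prop:bdd} gives $|e_i|\le L:=2\alpha DNK+\delta K^3$, and $K,L$ do not depend on $S$ or $\eta$. By symmetry of the couplings, $|\dot x_c^{(s)}|\le L$. As $\alpha SN_s\ge\eta$, the vector $\hat x=(\hat x_i)_{i\in\I_s}$ satisfies
\[
\frac12\frac{d}{dt}\|\hat x\|^2=-\frac\alpha2\sum_{i,j\in\I_s}\abar_{i,j}(\hat x_i-\hat x_j)^2+\sum_{i\in\I_s}\hat x_ie_i\le-\eta\|\hat x\|^2+\sqrt N L\|\hat x\| .
\]
Since $\|\hat x(0)\|\le\sqrt NK$, Gronwall's lemma gives
\[
|x_i(t)-x_c^{(s)}(0)|\le Lt+\sqrt N\bigl(Ke^{-\eta t}+L/\eta\bigr).
\]
At $t=\eta^{-1/2}$ the right side tends to zero as $\eta\to\infty$. Because $x_c^{(1)}(0)>0>x_c^{(2)}(0)$, all $\sigma_ix_i$ are positive at that time if $\eta$ is large. Step (b) in the proof of Proposition~\ref{prop:flock} applies from then on.
\bs

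\subsection{The counterexamples}

\textbf{Proof of Proposition~\ref{prop:counter}.}
In both examples, nodes of one group which start at the same value stay equal, by uniqueness of solutions.

\smallskip\noindent
(a) Start each group at a single value, and write the two values as $m(1\pm z)$, so that $g=2mz$. With $r:=\alpha DN<2\delta$, and as long as $m>0$, system (\ref{eq:ac}) reads
\[
\dot m=\delta m\bigl(1-m^2(1+3z^2)\bigr),\qquad \dot z=z\bigl(r-2\delta m^2(1-z^2)\bigr).
\]
Choose $\varepsilon\in(0,1)$ so small that, with $\mu:=(1+3\varepsilon^2)^{-1/2}$, we have $\gamma:=2\delta\mu^2(1-\varepsilon^2)-r>0$. Take $z(0)=\varepsilon/2$ and any $m(0)>1$. While $m\ge\mu$ and $|z|\le\varepsilon$, the second equation gives $|z(t)|\le\frac\varepsilon2e^{-\gamma t}$. The first then gives $\dot m>0$ whenever $m=\mu$. So the solution never leaves this region. Since $m$ is bounded, $g=2mz$ decays exponentially, although $g(0)=\varepsilon m(0)$ is arbitrarily large.

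\smallskip\noindent
(b) Let $R>0$. Start the second group at $-R$; it converges to $-1$. In the first group, start one node at $p(0)=300R+299$ and the other $299$ nodes at $q(0)=-1$. Then $m(0)=0$, $g(0)=2R$, and
\[
\dot p=299q-298p-p^3,\qquad \dot q=p-q^3 .
\]
Let $\tau$ be the supremum of the times $t\le\frac1{16}$ such that $p>0$ and $q<-\frac12$ on $[0,t]$. On $(0,\tau]$ we have $\dot p\le-149-p^3$, which implies $p(t)\le(2t)^{-1/2}$. There $q$ is increasing, so $q\ge-1$ and $\dot q\le(2t)^{-1/2}+1$. Hence
\[
q(\tau)\le-1+\sqrt{2\tau}+\tau<-\tfrac12 .
\]
If $\tau=\frac1{16}$, then $0\le p(\tau)\le p(\frac1{32})-\frac{149}{32}\le4-\frac{149}{32}<0$, which is impossible. So $\tau<\frac1{16}$, $p(\tau)=0$ and $\dot p(\tau)<0$. Shortly after $\tau$, the whole first group is negative. It feels only attraction, so its minimum $u$ and maximum $v$ satisfy $\dot u\ge f(u)$ and $\dot v\le f(v)$ almost everywhere. Both therefore converge to $-1$, the limit of the second group.
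\bs

\end{document}
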